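# THE INTEGRAL DUALITY GAP IN THE CHINESE POSTMAN PROBLEM: A FINER BOUND, AND THE WORST CASE OF EVERY GRAPH UP TO A CONSTANT FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a connected graph with non-negative integral edge weights $w$, and let $F$ be a minimum weight $T$-join with $n_F\ge1$ components. Korach and Penn proved that the gap $\Delta_w$ between $w(F)$ and the largest integral packing of $T$-cuts is at most $n_F-1$. We prove a finer bound. Let $H$ be a subgraph containing $F$, and let $X$ be a non-empty set of its vertices that meets every odd-weight circuit of $H$. If the rest of $G$ is attached to $H$ only in $X$ and in $k+1$ components of $F$, where $k\ge0$, then $\Delta_w\le k+|X|-1$. This contains both the Korach–Penn bound and Seymour's theorem for bipartite graphs, and it is attained for all values of $k$ and $|X|$.

For every graph $G$ we then determine the largest gap, over all $T$ and $w$, up to an absolute constant factor. For a simple 3-connected graph it has the order of the feedback vertex number.

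We also show that deciding whether $\Delta_w=n_F-1$ is coNP-complete, and we give an application to integral multicommodity flows in the plane.

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph, let $w:E\to\mathbb Z_{\ge0}$, and let $T\subseteq V$ have even size. A *$T$-join* is a forest whose vertices of odd degree are exactly those of $T$. A *$T$-cut* is a cut $\delta(S)$ with $|S\cap T|$ odd. A *packing* is a list of cuts, repetitions allowed, in which every edge $e$ occurs at most $w(e)$ times. Write $\tau_w$ for the minimum weight of a $T$-join and $\nu_w$ for the maximum size of a packing of $T$-cuts. The *integral duality gap* is

$$\Delta_w=\tau_w-\nu_w .$$

By the theorem of Edmonds and Johnson [3], the best fractional packing has value $\tau_w$. So $\Delta_w$ is the price of integrality.

Seymour proved that $\Delta_w=0$ if every circuit has even weight [17], and also if $G$ is series-parallel [16]. Gerards [6] and Ageev, Kostochka and Szigeti [1] found larger classes with no gap. In general it is NP-hard to decide whether $\Delta_w=0$, by Middendorf and Pfeiffer [12].

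Korach and Penn [10] proved that

$$\Delta_w\le n_F-1 \tag{1.1}$$

when $T\neq\emptyset$ and $F$ is a minimum weight $T$-join with $n_F$ components. Sebő derived (1.1) from his structure theorem [14]. Frank and Szigeti [4] used the same theorem to obtain better packings under a strengthened cut condition. Sebő and Tannier [15] and Kita [8] showed how to recognize the instances with a connected minimum join. For planar graphs there are also multiplicative bounds; see Král' and Voss [11] and Garg, Kumar and Sebő [5].

Since (1.1) is attained for every $n_F$, a better bound needs a finer parameter. The weakness of (1.1) is that it charges for every component of $F$ but one, even in a bipartite graph, where there is no gap.

Our main theorem (Theorem 3.1) charges only for selected components and selected vertices. It gives

$$\Delta_w\le k+|X|-1 \tag{1.2}$$

whenever a non-empty set $X$ meets all odd-weight circuits of a subgraph $H$ that contains $F$ and $X$, and the rest of $G$ is attached to $H$ only in $X$ and in $k+1\ge1$ components of $F$. Taking $H=F$ and $|X|=1$ gives (1.1). Taking $H=G$ shows that the gap is less than the size of any non-empty vertex set that meets all odd-weight circuits. This extends Seymour's bipartite theorem; the case of a single vertex also follows from [6]. On a wheel with $2n$ vertices, unit weights and $T=V$, for example, (1.1) gives $n-1$ and (1.2) gives $1$. Korach and Penn also control how their loss is spread over the components of $F$. We improve their bound on the total, and we do not extend that additional statement.

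The tightness of (1.1) holds for particular graphs. In Section 4 we derive from (1.2) a bound that is tight up to a constant factor for every graph. Let $g(G)$ be the largest gap of $G$ over all $T$ and $w$. Let $f(G)$ be the least number of vertices that meet all circuits. Let $\beta(G)$ be the minimum of $\sum_i\max\{f(G_i)-1,0\}$ over all ways of building $G$ from graphs $G_i$ by 0-, 1- and 2-sums. We prove (Theorem 4.1) that

$$\beta(G)/C\le g(G)\le\beta(G)$$

for an absolute constant $C$. The case $\beta(G)=0$ is Seymour's series-parallel theorem.

Korach and Penn asked for a characterization of the instances that attain (1.1). Theorem 3.2 shows that recognizing them is coNP-complete. Section 5 treats plane multicommodity flows.

## 2. DEFINITIONS AND NOTATION

Graphs may have loops and parallel edges. The components of an edge set are those of the subgraph that it forms.

**2.1.** A graph is *$w$-bipartite* if all its circuits have even weight. Equivalently, there is a function $\varphi:V\to\{0,1\}$ such that

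$$w(uv)\equiv\varphi(u)+\varphi(v)\pmod 2 \tag{2.1}$$

for every edge $uv$.

**2.2.** Given $F\subseteq E$, the *signed weight* of an edge set $A$ is $w(A\setminus F)-w(A\cap F)$. We call $F$ a *join* if no circuit has negative signed weight. Every minimum weight $T$-join is a join.

An *$F$-packing* is a packing in which each cut contains exactly one edge of $F$. If $F$ is a $T$-join, the $T$-cuts are exactly the cuts that meet $F$ in an odd number of edges. In particular, an $F$-packing then consists of $T$-cuts.

**2.3.** Let $R$ be a tree and let $\rho:V\to V(R)$. The *image* of an edge $uv$ is the path of $R$ from $\rho(u)$ to $\rho(v)$. We call $(R,\rho)$ a *tree map* of $(G,F,w)$ if

(i) the image of every edge $e$ has length at most $w(e)$, and

(ii) the images of the edges of $F$ are pairwise edge-disjoint.

Its *loss* is $w(F)$ minus the total length of the images of the edges of $F$. We use four facts.

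(T1) A tree map of loss $\ell$ yields an $F$-packing of size $w(F)-\ell$. Indeed, an edge of $R$ splits $V$ into two parts, and the resulting cut consists of the edges whose images contain it. Take these cuts for the edges of $R$ that lie on images of edges of $F$.

(T2) Contracting an edge of $R$ gives a tree map again. The loss grows by one if that edge lies on the image of an edge of $F$, and is unchanged otherwise.

(T3) The images of the edges of a path in $F$ concatenate to a path of $R$, because a trail in a tree is a path.

(T4) If there is a tree map of loss $0$, then $F$ is a join. Indeed, a circuit $C$ is mapped to a closed walk, which uses each edge of $R$ an even number of times. So the images of $C\cap F$ are covered by those of $C\setminus F$.

**2.4.** A *0-sum* of two graphs is their disjoint union. A *1-sum* identifies a vertex of one with a vertex of the other. A *2-sum* identifies a non-loop edge of one with a non-loop edge of the other and then deletes this edge.

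**2.5.** Consider $m$ pairwise disjoint non-empty cuts in a connected simple graph with independence number $\alpha$. Then

$$m\le2\alpha-1. \tag{2.2}$$

To see this, note that their union is a cut, so contracting all other edges leaves a connected bipartite graph. The $m$ cuts are linearly independent in its cut space, so it has at least $m+1$ vertices. Its larger colour class gives an independent set of the original graph.

By (2.2), a complete subgraph meets at most one member of a family of disjoint cuts. A *diamond* is $K_4$ minus an edge, and its *tips* are its two vertices of degree 2. Applying the last observation to its two triangles, we see that a diamond meets at most two members of the family. If it meets two, each of them consists, within the diamond, of the two edges at one tip.

**2.6.** Suppose that $G$ is the edge-disjoint union of connected subgraphs $G_i$, and that every circuit lies in one of them. Let $T_i\subseteq V(G_i)$ be even, and let $T$ be the symmetric difference of the $T_i$. Then

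$$\tau_w(G,T)=\sum_i\tau_w(G_i,T_i),\qquad \nu_w(G,T)\le\sum_i\nu_w(G_i,T_i). \tag{2.3}$$

Indeed, a union of $T_i$-joins $J_i$ is a $T$-join. Any other $T$-join differs from it by circuits, and so restricts to a $T_i$-join in each $G_i$. Every $T$-cut meets some $J_i$ in an odd number of edges, and so restricts to a $T_i$-cut of that $G_i$.

## 3. THE DUALITY GAP

The proof rests on the following part of Sebő's structure theorem.

**Sebő's theorem** ([14]; see also [8, Proposition 4.3 and Theorem 4.11]). *Let $G$ be a connected bipartite graph with unit weights, $F$ a join, and $r$ a vertex. Let $\lambda(v)$ be the minimum signed weight of a path from $r$ to $v$. Then $|\lambda(u)-\lambda(v)|=1$ for every edge $uv$. Moreover, for every $i$ and every component $D$ of the subgraph induced by $\{v:\lambda(v)\le i\}$, the cut $\delta(D)$ contains at most one edge of $F$.*

We use it in the following form, which includes Seymour's bipartite theorem.

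**Lemma 3.1:** *If $G$ is $w$-bipartite and $F$ is a join, then there is a tree map of loss $0$ in which the image of every edge $e$ has length congruent to $w(e)$ modulo 2.*

**Proof:** We may assume that $G$ is connected, since trees for different components can be linked arbitrarily. Contract the edges of weight $0$, and replace every other edge $e$ by a path of $w(e)$ unit edges. The new graph is bipartite, and the edges that come from $F$ form a join. Apply Sebő's theorem.

The nodes of $R$ are the pairs $(i,D)$, where $\min\lambda\le i\le\max\lambda$ and $D$ is a component of the subgraph induced by $\{\lambda\le i\}$. Join $(i,D)$ to $(i+1,D')$ when $D\subseteq D'$. This is a tree. Map $v$ to the node $(\lambda(v),D)$ with $v\in D$.

Every unit edge is mapped onto an edge of $R$. Those mapped onto the edge from $(i,D)$ to $(i+1,D')$ lie in $\delta(D)$, so at most one of them comes from $F$. Restricting the map to the original vertices and using (T3) proves the lemma. Q.E.D.

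The next lemma doubles the vertices of an odd circuit transversal, a device familiar from Reed, Smith and Vetta [13].

**Lemma 3.2:** *Let $F$ be a join, and let $X$ be a non-empty vertex set such that $G-X$ is $w$-bipartite. Then there is a tree map of loss at most $|X|-1$.*

**Proof:** Let $\varphi$ satisfy (2.1) on $G-X$. Replace each $x\in X$ by two vertices $x^0,x^1$ with $\varphi(x^i)=i$, and join them by a new edge $e_x$ of weight 1. Attach the old edges at $X$ to the copies in such a way that (2.1) holds. The resulting graph $G'$ is $w$-bipartite.

Fix $r\in X$. We claim that $F'=F\cup\{e_r\}$ is a join of $G'$. Let $C$ be a circuit of $G'$. Its old edges have even degree at every vertex of $G$, so their signed weight is non-negative. Hence the signed weight of $C$ is at least $-1$. It is also even, and so it is non-negative.

Apply Lemma 3.1 to $(G',F',w)$, and contract the image of every $e_x$. Now $x^0$ and $x^1$ are mapped to the same node, so we have a tree map of $(G,F,w)$. By (T2), each contraction costs at most one unit. The contraction for $e_r$ costs nothing, because the image of $e_r$ is edge-disjoint from the images of the edges of $F$. Q.E.D.

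An *attachment* of a subgraph $H$ is a vertex of $H$ that is incident with an edge not in $H$.

**Theorem 3.1:** *Let $G$ be connected, let $w$ be non-negative and integral, let $T$ be even and non-empty, and let $F$ be a minimum weight $T$-join. Let $H$ be a subgraph containing $F$, let $\emptyset\ne X\subseteq V(H)$, and let $F_0,\dots,F_k$ be distinct components of $F$, where $k\ge0$. Suppose that*

*(i) $H-X$ is $w$-bipartite, and*

*(ii) every attachment of $H$ lies in $B=X\cup V(F_0)\cup\dots\cup V(F_k)$.*

*Then there is an $F$-packing of size at least $w(F)-(k+|X|-1)$. In particular, $\Delta_w\le k+|X|-1$.*

**Proof:** The plan is to replace the part of $G$ outside $H$ by new edges that keep $F$ a join and whose parities we control. We then apply Lemma 3.2 and extend the tree map to $G$. Locating the components of $F$ in Sebő's level structure follows the proofs of (1.1) by Sebő and by Frank and Szigeti [4].

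By (T1) it suffices to find a tree map of loss at most $k+|X|-1$. By (T3) we may subdivide the edges of $F$, so assume that they have weights 0 or 1. Let $d_G$ be the shortest path distance in $(G,w)$, and let $\varphi$ satisfy (2.1) on $H-X$.

*Step 1: a reference tree.* Apply Lemma 3.1 to $(G,F,2w)$. Let $(R_0,\rho_0)$ be the tree map, and let $\operatorname{dist}_0$ be the distance in $R_0$. Since $G$ is connected and all images have even length,

$$d(u,v)=\tfrac12\operatorname{dist}_0(\rho_0(u),\rho_0(v))$$

is an integer for all $u,v$. We have $d\le d_G$. By (T3), a path in $F$ from $u$ to $v$ has weight exactly $d(u,v)$.

Root $R_0$ at the image of a vertex of $F_0$. The images of the edges of $F_i$ form a subtree $S_i$, and these subtrees are pairwise edge-disjoint. Let $c_i$ be the node of $S_i$ nearest to the root, so that $c_0$ is the root. Renumber $F_1,\dots,F_k$ so that the depths of the $c_i$ are non-decreasing.

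For $j<i$, every $q\in V(F_j)$ and every node $a$ of $S_i$ satisfy

$$\operatorname{dist}_0(a,\rho_0(q))=\operatorname{dist}_0(a,c_i)+\operatorname{dist}_0(c_i,\rho_0(q)). \tag{3.1}$$

It is enough to check that the path from $c_i$ to $\rho_0(q)$ has no edge in $S_i$. If $\rho_0(q)$ is not a proper descendant of $c_i$, this holds because $S_i$ lies below $c_i$. Otherwise the path lies in $S_j$, because $S_j$ contains both $\rho_0(q)$ and $c_j$, and $c_j$ is not a proper descendant of $c_i$.

Each index $i\ge1$ is of one of two kinds.

* *First kind:* $c_i=\rho_0(t_i)$ for some vertex $t_i$ of $F_i$.
* *Second kind:* $c_i$ is the middle node of the image of an edge $t_it_i'$ of $F_i$ of weight 1.

For the second kind, (3.1) gives $d(t_i,q)=d(t_i',q)$ whenever $q\in V(F_j)$ and $j<i$.

*Step 2: new edges.* A *link* $uv$ is a new edge of weight $d(u,v)$. Form $H'$ by adding the following links to $H$.

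1. For every $x\in X$ and $q\in B\setminus\{x\}$, add $xq$.
2. For every $i$ of the first kind, $j<i$ and $q\in V(F_j)$, add $t_iq$.
3. For every $i$ of the second kind, $j<i$ and $q\in V(F_j)$, add one of $t_iq$ and $t_i'q$. If one of them has an end in $X$, take such a one. Otherwise $\varphi(t_i)\ne\varphi(t_i')$. The two candidates have the same weight, so exactly one of them satisfies (2.1), and we take it.

Let $X'=X\cup\{t_i: i\text{ is of the first kind}\}$. Every edge of $H'-X'$ satisfies (2.1). Also, $\rho_0$ is a tree map of $(H',F,2w)$ of loss 0, so $F$ is a join of $H'$ by (T4). Lemma 3.2 therefore gives a tree map of $(H',F,w)$ of loss at most $|X'|-1$.

In this tree map, contract the image of $t_it_i'$ for every $i$ of the second kind. We obtain a tree map $(R,\rho)$ of loss at most $k+|X|-1$, in which $\rho(t_i)=\rho(t_i')$ for those $i$. Let $\operatorname{dist}$ be the distance in $R$.

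*Step 3: distances within $B$.* We claim that

$$\operatorname{dist}(\rho(p),\rho(q))\le d(p,q)\qquad\text{for all }p,q\in B. \tag{3.2}$$

If $p$ or $q$ is in $X$, use the link between them. If they lie in the same $F_i$, use the path between them in $F_i$.

Now let $p\in V(F_i)$ and $q\in V(F_j)$ with $j<i$. For the first kind put $t=t_i$. For the second kind let $t$ be the end of $t_it_i'$ that is nearer to $p$ in the tree $F_i$. In both cases $\rho_0(t)$ lies on the path from $\rho_0(p)$ to $c_i$, by (T3). So (3.1) gives $d(p,q)=d(p,t)+d(t,q)$.

The path in $F_i$ from $p$ to $t$ gives $\operatorname{dist}(\rho(p),\rho(t))\le d(p,t)$. The link added for $i$ and $q$ has weight $d(t,q)$, and its ends are mapped to $\rho(t)$ and $\rho(q)$. This proves (3.2).

*Step 4: extension to $G$.* A path of $G$ between two vertices of $H$ splits into edges of $H$ and subpaths whose ends are attachments. By (ii) and (3.2),

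$$\operatorname{dist}(\rho(p),\rho(q))\le d_G(p,q) \tag{3.3}$$

for all $p,q\in V(H)$.

We map the remaining vertices one at a time, preserving (3.3). For a new vertex $v$, consider the balls of $R$ with centre $\rho(p)$ and radius $d_G(p,v)$, where $p$ ranges over the vertices already mapped. By (3.3) and the triangle inequality, any two of these balls share a node. Subtrees of a tree have the Helly property, so all of them share a node. Map $v$ to such a node.

At the end, (3.3) holds for the ends of every edge of $G$, and the images of the edges of $F$ are unchanged. This is the required tree map. Q.E.D.

**Corollary 3.1:** *(a) $\Delta_w\le n_F-1$. (b) If $X\neq\emptyset$ meets every circuit of odd weight, then $\Delta_w\le|X|-1$.*

**Proof:** For (a), take $H=F$, $|X|=1$ and all components of $F$. For (b), take $H=G$ and $k=0$. Q.E.D.

**Proposition 3.1:** *The bound of Theorem 3.1 is attained for every $k\ge0$ and every $|X|=s\ge1$. For $s\ge2$ it is attained with $n_F$ arbitrarily large.*

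**Proof:** Take a path $x_1\dots x_s$ and an integer $t\ge1$. For each edge of the path, add $t$ pairs $a,b$ of new vertices, each pair forming a $K_4$ with the ends of that edge. Add a complete graph $K_{2k+2}$ that shares only $x_1$ with the rest. All weights are 1.

Let $F$ consist of the path, the edges $ab$, and a perfect matching of $K_{2k+2}$. Let $T$ be the set of vertices of odd degree in $F$. In every block, $F$ is a perfect matching. So $F$ is minimum by (2.3), and $\tau_w=(s-1)(t+1)+k+1$.

The edges are covered by $(s-1)t+1$ complete subgraphs, so $\nu_w\le(s-1)t+1$ by 2.5. Hence $\Delta_w\ge k+s-1$.

Theorem 3.1 applies with $X=\{x_1,\dots,x_s\}$, with $H$ obtained by deleting the edges of $K_{2k+2}$ outside $F$, and with the $k+1$ components of $F$ that meet $K_{2k+2}$. Finally, $n_F=k+1+(s-1)t$. Q.E.D.

We next consider equality in (1.1).

**Theorem 3.2:** *Given $(G,T,w)$ with weights in $\{1,3\}$ and a minimum weight $T$-join $F$, it is coNP-complete to decide whether $\Delta_w=n_F-1$.*

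**Proof:** A packing of $w(F)-n_F+2$ $T$-cuts certifies a negative answer, so the problem is in coNP.

Take an instance of 3-SAT, and let $m$ be the total number of variables and clauses. Start with a diamond with tips $u,v$ and other vertices $u',v'$. For each variable or clause $z$, add vertices $z_1,z_2,z_3$ that form a $K_4$ with a hub $h(z)$. The hub is $u$ for a variable and $v$ for a clause. These edges have weight 1 and form a connected spanning subgraph $G_0$.

For a variable $z$, the vertex $z_1$ stands for *true*, and $z_2,z_3$ stand for *false*. For a clause, the three vertices stand for its literals. Add an edge of weight 3 between a value of a variable and a literal of a clause whenever the value falsifies the literal.

Let $F$ consist of $uu'$, $vv'$, and the edges $h(z)z_1$ and $z_2z_3$ for all $z$. Let $T$ be the set of its odd-degree vertices. Then $w(F)=2m+2$ and $n_F=m+2$.

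Let $U$ consist of $u$ and the vertices added for variables. Let $W$ consist of $v$ and the vertices added for clauses. Give the value $\frac12$ to the cuts of $U$, $W$, $\{u'\}$, $\{v'\}$, all $\{z_j\}$ and all $\{z_1,z_2,z_3\}$. This is a fractional packing of $T$-cuts of value $2m+2$, so $F$ is minimum. By (1.1), it remains to show that $\nu_w\ge m+2$ if and only if the formula is satisfiable.

A satisfying assignment selects one vertex for each $z$, with no edge of weight 3 between selected vertices. The stars of these $m$ vertices, together with $\delta(U)$ and $\delta(W)$, form a packing of $T$-cuts.

Conversely, take a packing of $m+2$ $T$-cuts. Each of them meets a block of $G_0$. By 2.5, each $K_4$ meets at most one of them and the diamond meets at most two. So all these bounds are attained, and each cut meets exactly one block.

A cut is determined by its edges in $G_0$. Hence the cuts are $\delta(U)$, $\delta(W)$, and one cut $\delta(S_z)$ for each $z$, with $\emptyset\ne S_z\subseteq\{z_1,z_2,z_3\}$. An edge of weight 3 lies in both $\delta(U)$ and $\delta(W)$, so it cannot join two of the sets $S_z$. Selecting a vertex from each $S_z$ therefore gives a satisfying assignment. Q.E.D.

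## 4. THE LARGEST DUALITY GAP OF A GRAPH

Recall $g$, $f$ and $\beta$ from Section 1. For a disconnected graph, $g$ is the sum of its values on the components. By definition, $\beta$ is subadditive over 0-, 1- and 2-sums.

**Theorem 4.1:** *Every graph $G$ satisfies $\beta(G)/C\le g(G)\le\beta(G)$, where $C=2\cdot10^{11}$.*

We have not tried to reduce $C$. Besides Menger's theorem, the proof uses two standard facts, for which see [2].

* A $2k$-edge-connected graph has $k$ edge-disjoint spanning trees (Nash-Williams, Tutte).
* A simple graph with at least four vertices and no $K_4$ minor is a spanning subgraph of a 2-tree. It therefore has two non-adjacent vertices of degree at most 2.

**Proof of the upper bound:** We show that for every $w$ and every join $F$ there is an $F$-packing of size at least $w(F)-\beta(G)$. We use induction on the number of pieces from which $G$ is built. For a single piece, use (T1) and Lemma 3.2, with $X$ a smallest non-empty set that meets all circuits. The step for 0-sums and 1-sums is immediate.

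Let $G$ be the 2-sum of $G_1$ and $G_2$ along $e=uv$, and suppose that the claim holds for $G_i$ with the bound $\beta_i$. Let $d_i$ be the minimum signed weight of a $u$–$v$ path in $G_i-e$, or $\infty$ if there is none. Say $d_1\le d_2$, and put $L=\max\{0,-d_1\}$. Since $d_1+d_2\ge0$, we have $d_1+L\ge0$ and $d_2-L\ge0$.

Give $e$ the weight $L$. Then $F^1=F\cap E(G_1)$ is a join of $G_1$, and $F^2=(F\cap E(G_2))\cup\{e\}$ is a join of $G_2$. Take $F^i$-packings of size at least $w(F^i)-\beta_i$, and let $a_i\le L$ of their cuts contain $e$.

The cuts that avoid $e$ are cuts of $G$. From the others form $\min\{a_1,a_2\}$ disjoint pairs, with one cut from each side. The union of a pair, with $e$ removed, is a cut of $G$ with exactly one edge of $F$. We obtain an $F$-packing of size at least

$$w(F)+L-\beta_1-\beta_2-\max\{a_1,a_2\}\ge w(F)-\beta_1-\beta_2 .$$

Q.E.D.

The lower bound needs three lemmas. The *necklace* $N_m$ consists of $m$ diamonds in a row, the $i$-th having tips $x_{i-1},x_i$ and other vertices $a_i,b_i$, together with the edge $x_0x_m$. Thus $N_1=K_4$.

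**Lemma 4.1:** *(a) If $G$ is the edge-disjoint union of subgraphs $G_i$ and every circuit lies in one of them, then $g(G)\ge\sum_i g(G_i)$.*

*(b) If $G'$ is a minor of $G$, then $g(G')\le g(G)$.*

*(c) $g(N_m)\ge m/2$. In particular $g(K_4)\ge1$.*

**Proof:** Part (a) follows from (2.3).

For (b), give a contracted edge weight 0, and put one of its ends in $T$ if the merged vertex is in $T$. Give a deleted edge a weight larger than the sum of all other weights. Neither operation changes $\tau_w$ or increases $\nu_w$.

For (c), give $x_0x_m$ weight $m$ and all other edges weight 1. Let $T$ consist of $x_0$, $x_m$ and all $a_i,b_i$. A $T$-join that contains $x_0x_m$ has an edge in every diamond. Any other $T$-join has at least two edges in every diamond. So $\tau_w\ge2m$.

Consider a packing of $T$-cuts in which $s$ cuts contain $x_0x_m$ and $t$ do not. Each of the latter separates some $a_i$ from $b_i$, and by 2.5 it is then the only cut that meets the $i$-th diamond. Every cut meets some diamond, so $s\le2(m-t)$. Together with $s\le m$, this gives $s+t\le3m/2$. Q.E.D.

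The next lemma uses the spanning tree argument from Jaeger's 8-flow theorem [7].

**Lemma 4.2:** *Suppose that some edges of a connected graph are marked, and that none of them is a bridge. Then one can contract edges so that at least a third of the marked edges remain and every remaining edge lies in exactly one circuit.*

**Proof:** Contract the bridges. Call two edges equivalent if they lie in the same circuits. Distinct edges are equivalent exactly when they form a cut. Choose a representative of each class, and let $\Gamma^*$ be obtained by contracting all other edges.

The graph $\Gamma^*$ has no cut of size 1 or 2. After its edges are doubled, it has three edge-disjoint spanning trees. So $\Gamma^*$ has three spanning trees with no edge common to all three. For one of them, the classes represented outside the tree contain at least a third of the marked edges.

In the bridgeless graph, contract the classes represented in this tree. Every circuit of the result is a union of remaining classes. Each remaining representative becomes a loop when all non-representatives are contracted. It therefore lies in a circuit with no other representative, and this circuit must be its class. So the circuits are exactly the remaining classes. Q.E.D.

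**Lemma 4.3:** *Let $q=10^6$. If the maximum number of vertex-disjoint circuits in a simple graph $G$ is $N$, then*

$$f(G)\le(12q+1)N+144000\,q\,g(G).$$

**Proof:** The first two steps follow Simonovits's proof of the Erdős–Pósa theorem, as presented in [2, Section 2.3].

*Step 1: a cubic topological minor.* Let $H$ be a maximal subgraph all of whose degrees are 2 or 3, and let $U$ be its set of vertices of degree 3. By maximality, every circuit meets $H$. Also, no path with its edges and inner vertices outside $H$ joins two vertices of degree 2 in $H$. So a circuit that avoids $U$ is either a component of $H$ or meets $H$ in exactly one vertex.

Let $Z$ be the set of these single vertices, and choose one such circuit for each of them. The chosen circuits are disjoint, since otherwise there would be a forbidden path. Together with the components of $H$ that are circuits avoiding $Z$, they number at most $N$. The set consisting of $U$, $Z$ and one vertex of each such component meets all circuits. Hence $|U|\ge f(G)-N$, and $G$ contains a subdivision of a cubic multigraph with $|U|$ vertices.

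*Step 2: large girth.* While the cubic multigraph has a circuit of length at most $6q$, delete the vertices of that circuit. Then make the graph cubic again by deleting vertices of degree at most 1, deleting components that are circuits, and suppressing vertices of degree 2.

The sum $\sum_v(\deg v-2)$ equals the number of vertices of a cubic graph. It drops by at most $12q$ when the circuit is deleted, and it does not drop in the other operations. There are at most $N$ rounds. We end with a cubic minor of girth greater than $6q$ that has $n\ge f(G)-(12q+1)N$ vertices. It remains to prove $n\le144000\,q\,g(G)$, and we may assume $n>0$.

*Step 3: large degree.* Partition this cubic graph into connected pieces with between $q$ and $3q$ vertices. To do so, root a spanning tree of each component at a leaf. Repeatedly cut off a minimal rooted subtree with at least $q$ vertices, and add the last remainder to an adjacent piece.

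By the girth bound, each piece induces a tree and two pieces are joined by at most one edge. Contracting the pieces gives a simple graph with $n_1\ge n/(3q)$ vertices and all degrees between $q$ and $4q$.

*Step 4: a minor with small independence number.* Put $a=\lfloor n_1/6000\rfloor$ and $p=a/n_1$. Since $n_1>q$, we have $1/12000\le p\le1/6000$. Write $\deg_A(b)$ for the number of neighbours of $b$ in a set $A$.

For a uniformly random set $A$ of $a$ vertices, the expectation of $\sum_b\deg_A(b)^2$ is at most $n_1(16q^2p^2+4qp)\le20q^2p^2n_1$. The expectation of $\sum_{b\in A}\deg_A(b)$ is at most $4qp^2n_1$. By Markov's inequality we can fix $A$ with

$$\sum_b\deg_A(b)^2\le60q^2p^2n_1,\qquad\sum_{b\in A}\deg_A(b)\le12qp^2n_1 .$$

Contract each vertex outside $A$ into a uniformly random neighbour in $A$, independently, and delete it if it has no such neighbour. After simplification this gives a minor $J$ with vertex set $A$.

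Fix $I\subseteq A$ with $|I|\ge a/8$. Let $Y$ be the set of vertices $b\notin A$ with $\deg_I(b)\ge2$. Then

$$\sum_{b\in Y}\deg_I(b)\ge\frac{qpn_1}{8}-12qp^2n_1-n_1\ge\frac{qpn_1}{10}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{b\in Y}\frac{\deg_I(b)}{\deg_A(b)}\ge\sum_{b\in Y}\left(\frac{\deg_I(b)}{\deg_A(b)}\right)^2\ge\frac{(qpn_1/10)^2}{60q^2p^2n_1}=\frac{n_1}{6000}\ge a .$$

If $I$ is independent in $J$, then no vertex of $Y$ was contracted into $I$. This has probability at most $e^{-a}$. There are at most $2^a$ sets $I$, so some outcome $J$ has independence number less than $a/8$.

*Step 5: the gap of $J$.* Consider a component of $J$ with $m$ vertices and independence number $\alpha$. Use unit weights, and let $T$ consist of all its vertices or all but one. Then $\tau_w\ge(m-1)/2$, and $\nu_w\le2\alpha-1$ by (2.2). Summing over the components gives $g(J)\ge a/2-a/4=a/4$. Hence $g(G)\ge n_1/48000\ge n/(144000\,q)$. Q.E.D.

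**Proof of the lower bound:** We prove $\beta(G)\le Cg(G)$ by induction on $|V|+|E|$. If $f(G)\le1$, then $\beta(G)=0$. If $G$ is a 0-sum or a 1-sum of smaller graphs, use induction and Lemma 4.1(a).

If $G$ has parallel edges or a vertex of degree 2, it is the 2-sum of a smaller minor of $G$ with three parallel edges or with a triangle. These last two graphs have $\beta=0$, so induction and Lemma 4.1(b) apply. The same reductions show that $\beta=0$ for every graph with no $K_4$ minor.

We may thus assume that $G$ is simple, 2-connected and of minimum degree at least 3. Write $g=g(G)$. Then $g\ge1$, since $G$ has a $K_4$ minor. Let $N$ be the maximum number of vertex-disjoint circuits. We show that either induction applies once more or

$$N\le220g. \tag{4.1}$$

By Lemma 4.3, (4.1) gives $\beta(G)\le f(G)\le Cg$. We may assume $N\ge3$.

Extend $N$ disjoint circuits to a partition of $V$ into $N$ connected sets, called *cells*, each containing one of the circuits. Let $\Gamma$ be the simple graph whose nodes are the cells, two being adjacent when an edge of $G$ joins them.

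*Step 1: every cell gives a $K_4$.* For a cell $K$, let $G_K$ be obtained by identifying $V\setminus K$ to one vertex $z$. We claim that $G_K$ has a $K_4$ minor.

Let $D$ be a block of $G[K]$ that contains a circuit. Since $G$ is 2-connected, at least two vertices of $D$ have neighbours outside $D$. Each component of $G[K]-V(D)$ is adjacent to just one vertex of $D$, and so it also has a neighbour outside $K$. Therefore the vertices of $D$ with neighbours outside $D$ are joined to $z$ by paths that are otherwise outside $D$ and are disjoint except at $z$.

If there are three such vertices, the paths and the 2-connected graph $D$ give a $K_4$ minor. If there are only two, say $s$ and $t$, then $D+st$ is a minor of $G_K$. All its other vertices have degree at least 3, so it has a $K_4$ minor by the second standard fact. This proves the claim.

Since $K_4$ is cubic, $G_K$ contains a subdivision of $K_4$. Fix one, and call it $Q_K$. It uses at most three edges leaving $K$.

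*Step 2: leaves.* Let $S$ be a spanning tree of $\Gamma$ with the largest possible number $\ell$ of leaves. Draw an arc from a leaf $K$ to a leaf $K'$ if $Q_K$ uses an edge from $K$ to $K'$. All outdegrees are at most 3, so the underlying graph is 7-colourable. Choose at least $\ell/7$ leaves with no arcs between them.

The union of the other cells is connected. Contract it to one vertex. The graphs $Q_K$ of the chosen leaves now share at most this vertex. By Lemma 4.1,

$$\ell\le7g. \tag{4.2}$$

*Step 3: long paths.* We use the familiar alternative between many leaves and long paths of nodes of degree 2; compare Kleitman and West [9]. Call a node *deep* if all nodes within distance 2 of it in $S$ have degree 2 in $S$.

The tree $S$ has fewer than $2\ell$ nodes of degree other than 2, and they divide it into fewer than $2\ell$ paths. Each of these paths has at most four inner nodes that are not deep. So at most $10\ell$ nodes are not deep, and the deep nodes form fewer than $2\ell$ paths.

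A deep node $u$ has degree 2 in $\Gamma$ as well. Otherwise let $uv$ be an edge outside $S$, and let $u,u_1,u_2,\dots$ be the path from $u$ to $v$ in $S$. If $v$ is not a leaf, replace $uu_1$ by $uv$. If $v$ is a leaf, replace $u_1u_2$ by $uv$. Either exchange increases the number of leaves, a contradiction.

It follows that on each path of deep nodes, either all nodes are cut nodes of $\Gamma$ or none is.

*Step 4: deep nodes that are not cut nodes.* Choose a set $I$ of at least half of these nodes, pairwise non-adjacent. Contract every cell outside $I$ to a vertex.

Call $K\in I$ *two-sided* if $Q_K$ uses edges to both neighbouring cells, and *one-sided* otherwise. Each one-sided cell gives a subdivision of $K_4$ with at most one vertex outside the cell. By Lemma 4.1 there are at most $g$ one-sided cells.

If $K$ is two-sided, one of its two neighbours receives exactly one edge of $Q_K$. So $Q_K$ contracts to a diamond in series with an edge, leading from one neighbour to the other. In $\Gamma$, replace each two-sided node and its two edges by one marked edge. No marked edge is a bridge.

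Apply Lemma 4.2, and replace each remaining marked edge by its diamond and edge. The result is a minor of $G$. A circuit with $m\ge1$ marked edges has become a subgraph that contracts to $N_m$. By Lemma 4.1, at most $2g$ marked edges remain, so there are at most $6g$ two-sided cells.

Thus $|I|\le7g$, and at most $14g$ deep nodes are not cut nodes.

*Step 5: deep cut nodes.* Let $K_1,\dots,K_{10}$ be consecutive deep cut nodes, and let $W$ be their union. Suppose that $G[W]$ has no $K_4$ minor. We show that induction applies.

Every path from $K_2$ to $K_4$ with no inner vertex in these two cells has a non-empty interior in $K_3$. There are no three disjoint such paths. Otherwise, split $K_3$ into three connected parts, each containing one of the interiors. Two of the parts are adjacent. These two parts, $K_2$, and the union of the cell $K_4$ with the third part would be four pairwise adjacent connected sets in $G[W]$.

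By Menger's theorem, a set $Z\subseteq K_2\cup K_3\cup K_4$ of at most two vertices meets all paths from $K_2$ to $K_4$. Likewise, a set $Z'\subseteq K_7\cup K_8\cup K_9$ of at most two vertices meets all paths from $K_7$ to $K_9$. By 2-connectivity there are two disjoint paths $P,P'$ from $K_1$ to $K_{10}$ in $G[W]$. Hence $|Z|=|Z'|=2$, and each of the two paths contains exactly one vertex of $Z$ and one of $Z'$.

Let $L$ be the component of $G-Z$ that contains $K_1$, and let $L'$ be the component of $G-Z'$ that contains $K_{10}$. Then $L$ contains all cells on the far side of $K_1$ and nothing from $K_5$ onwards. The symmetric statement holds for $L'$.

Let $G_1$ consist of the edges that meet $L$ and a new edge joining the two vertices of $Z$. Define $G_2$ in the same way from $L'$ and $Z'$. Let $M$ be $G-L-L'$ together with both new edges. Then $G$ is built from $G_1$, $M$ and $G_2$ by two 2-sums.

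The graph $M$ is a minor of $G[W]$. Indeed, its new edge on $Z$ is supplied by $K_1$ and the parts of $P,P'$ before $Z$, and its other new edge is supplied symmetrically. Hence $\beta(M)=0$.

The disjoint union of $G_1$ and $G_2$ is a minor of $G$. Indeed, the new edge of $G_1$ is supplied by $K_5$ and the parts of $P,P'$ from $Z$ to their first vertices in $K_5$. These lie in $K_2\cup\dots\cup K_5$ and avoid $L$. The new edge of $G_2$ is supplied symmetrically within $K_6\cup\dots\cup K_9$. By induction and Lemma 4.1,

$$\beta(G)\le\beta(G_1)+\beta(G_2)\le C\,(g(G_1)+g(G_2))\le Cg,$$

and we are done.

We may therefore assume that the union of any ten consecutive deep cut nodes has a $K_4$ minor. By Lemma 4.1 there are at most $g$ disjoint runs of ten. When a path of deep cut nodes is divided into such runs, at most nine nodes are left over. So there are at most $10g+18\ell$ deep cut nodes.

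Adding the three counts and using (4.2), we get

$$N\le10\ell+14g+(10g+18\ell)\le220g .$$

This is (4.1). Q.E.D.

**Corollary 4.1:** *If $G$ is simple and 3-connected, then $(f(G)-1)/C\le g(G)\le f(G)-1$.*

**Proof:** A simple 3-connected minor of a 0-, 1- or 2-sum is a minor of one of the two summands. So $G$ is a minor of some piece in any construction of $G$ by such sums. Taking minors does not increase $f$, and hence $\beta(G)=f(G)-1$. Q.E.D.

## 5. INTEGRAL MULTICOMMODITY FLOWS IN THE PLANE

Let $G$ be a connected plane graph, and let $F\subseteq E$ be the set of demand edges. The number $w(e)$ is a demand for $e\in F$ and a capacity otherwise. An *integral flow* is a list of circuits, each containing exactly one demand edge, in which every edge $e$ occurs at most $w(e)$ times. Its *shortfall* is $w(F)$ minus the number of circuits. The *cut condition* requires $w(D\cap F)\le w(D\setminus F)$ for every cut $D$.

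Following Seymour [17], we pass to the plane dual $G^*$. The cut condition says that $F$ is a join of $G^*$. A cut of $G^*$ with exactly one edge of $F$ contains a circuit of $G$ through that edge. So an $F$-packing in $G^*$ gives an integral flow of the same size.

**Corollary 5.1:** *Suppose that the cut condition holds.*

*(a) Let $X$ be a non-empty set of faces such that, after all edges on their boundaries are contracted, $w(\delta(v))$ is even for every vertex $v$. Then there is an integral flow of shortfall at most $|X|-1$.*

*(b) Without any parity assumption, there is an integral flow of shortfall at most $\beta(G^*)$.*

**Proof:** A circuit of $G^*-X$ is a cut of $G$ that avoids the contracted edges, so its weight is even. Part (a) now follows from Lemma 3.2 and (T1). Part (b) follows from the proof of the upper bound in Theorem 4.1. Q.E.D.

Neither bound depends on the number of commodities.

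## CONCLUDING REMARKS

(a) The packing of Korach and Penn loses at most one unit on each component of $F$. An $F$-packing cannot in general have this property and also meet the bound (1.2). In the example of Proposition 3.1, a cut of an $F$-packing that contains $x_ix_{i+1}$ prevents all $t$ edges $ab$ over $x_ix_{i+1}$ from being used. If the path loses at most one unit, the total loss is therefore at least $(s-2)t$. The gap is only $k+s-1$.

(b) Once $H$, $X$ and $F_0,\dots,F_k$ are given, the proof of Theorem 3.1 is constructive. It takes time polynomial in the size of $G$ and in $w(E)$, since the function $\lambda$ is found by minimum $T$-join computations. We make no claim about finding the best $H$ and $X$.

(c) By Theorem 3.2, the instances that attain (1.1) have no good characterization unless NP = coNP.

(d) Theorem 4.1 maximizes over $T$ as well as over $w$. We leave open the order of the largest gap when $T$ is fixed, and the best value of $C$.
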